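\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eR{\widehat{R}}
\def\ek{\widehat{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A model selection criterion for hard-thresholding and best subset selection under arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hard-thresholding and best subset selection give sparse estimates without shrinkage. They are discontinuous, so their size cannot be chosen by Stein's unbiased risk estimate. We construct a criterion that needs no continuity. Under Gaussian noise of known variance $\sigma^2$, it estimates the differences between the realized losses of arbitrary estimators. Its error is a small fraction of these losses plus a term which, in units of $\sigma^2$ and up to logarithms, is the square root of the risk of any pilot estimator. The dimension does not appear. For best subset selection among $p$ variables, the minimizer of the criterion has risk at most $1+\varepsilon$ times the expected loss of the best size in hindsight, plus $O_\varepsilon(\sigma^2(\log p)^2(\log\log p)^3)$. This holds for every design matrix and every mean vector. For any other sparse path, such as forward selection or least angle regression with data-dependent scaling, the criterion attains the best balance between loss and model size in the same sense. The square root cannot be replaced by a smaller power in the general bound.
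\end{abstract}

\end{frontmatter}

\section{Introduction}

Thresholding of orthogonal coefficients is a basic method of denoising, and its success depends on the number of components that are kept. For soft-thresholding, this number can be chosen by Stein's unbiased risk estimate (SURE) \cite{Stein,DJ}. Soft-thresholding, however, shrinks the components that it keeps, and the resulting bias pushes SURE toward large models. Hard-thresholding has no such bias, but it is discontinuous and Stein's formula does not apply to it.

Hagiwara \cite{H16} approached this conflict by modifying the estimator. He thresholds softly at the $(k+1)$th largest absolute coefficient, as least angle regression (LARS) \cite{LARS} does, and expands the surviving coefficients by data-dependent factors. The result is close to hard-thresholding and still has an unbiased risk estimate; see also \cite{H21}. His paper points out that hard-thresholding itself lacks a supported criterion, and it leaves non-orthogonal designs for future work. Together these raise an old question. The non-orthogonal form of hard-thresholding is best subset selection. Can its size be chosen from the data almost as well as by someone who knows the target?

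Three lines of work bear on this question. The first studies SURE and its oracle inequalities, for linear estimators \cite{Li,TR} and for Lipschitz estimators \cite{BZ}. For subset selection, the degrees of freedom contain a boundary term that depends on the unknown mean \cite{T15,MH}. In the orthogonal case, smoothing this term gives a risk estimate with error $o(n)$, where $n$ is the number of observations \cite{DPF}. The second line adds noise to the data, as in the little bootstrap \cite{Breiman} and its successors \cite{Ye,Tian,OLT}. These methods apply to arbitrary estimators, but what they evaluate directly is an estimator that sees noisier data. The third line uses complexity penalties \cite{FG,BM}, which can also select among arbitrary estimators \cite{BGH}. Its guarantees contain a term of order $\sigma^2k\log(ep/k)$ for a model with $k$ of $p$ variables. This is the worst-case risk at that size, and it can be much larger than the actual risk of the best candidate. To our knowledge, no rule has been shown to match the best size of best subset selection, with leading constant near one, for general designs.

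In this paper we give such a rule. Our main theorem concerns arbitrary estimators and replaces the complexity term by roughly its square root, so that $k\log p$ becomes $\sqrt{k\log p}$. For best subset selection this is absorbed by a small fraction of the loss, apart from a polylogarithmic remainder. The estimators are not modified, and the selected one is computed from the original data.

The construction uses several known ideas. Adding and subtracting noise splits a Gaussian vector into independent parts \cite{Nem}. Exponential weighting combines fixed vectors with leading constant one \cite{LB,DT}. Work on sample amplification \cite{AGSV,AGHSV} showed that a sample can be enlarged almost undetectably, by an amount governed by the square root of an estimation error. Our Lemma~\ref{lem:chain} is a form of this phenomenon. Repeated correction of an estimate along test directions, with squared error as a potential, is used in multicalibration \cite{HKRR}. We combine them in a recursion that adapts to the unknown error of a pilot estimator and transfers validation from perturbed data back to the observed data.

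Section 2 gives the setting. Section 3 defines the criterion and states the theorems, whose proofs are in the Appendix. Section 4 gives examples, and Section 5 concludes.

\section{Non-orthogonal regression}

\subsection{Setting and assumption}

We observe $y\sim N(\mu,\sigma^2I_n)$, where $\sigma$ is known and $\mu\in\R^n$ is arbitrary. The candidates are measurable maps $f_0,\ldots,f_K:\R^n\to\R^n$. We write $f_k$ for $f_k(y)$ and define the loss
\[
L_k=\|f_k-\mu\|^2 .
\]
Our only assumption on the candidates is that $\E L_k<\infty$. Losses are not divided by $n$. Ties in minimizations are broken by a fixed order, and $C$ denotes absolute constants.

In regression there is also an $n\times p$ design matrix $X$, on which we impose no condition. For $S\subset\{1,\ldots,p\}$, let $V_S$ be the span of the columns in $S$ and let $P_S$ be the orthogonal projection onto $V_S$. We put $\Lambda=\log(ep)$.

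\subsection{Hard-thresholding, best subset selection and scaled LARS}

We say that $f_k$ has size $d_k$ if, for every $y$, it lies in some $V_S$ with $|S|\le d_k$. The $k$th step of forward selection and the $k$th step of LARS have size $k$. This remains true when the coefficients are multiplied by arbitrary data-dependent factors. Thus the estimator of \cite{H16}, and any extension of it that rescales LARS coefficients, has size $k$.

For $0\le k\le{\rm rank}\,X$, best subset selection is $f_k=P_{S_k}y$, where $S_k$ minimizes $\|y-P_Sy\|$ over sets of $k$ linearly independent columns. For orthonormal columns it is hard-thresholding that keeps the $k$ largest coefficients.

\section{Model selection by a reference estimate}

\subsection{The criterion and the role of scaling}

We will construct a reference estimate $m$ of $\mu$ and use the criterion
\begin{equation}
\eR_k=\|f_k-m\|^2 .
\end{equation}
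Up to a term that does not depend on $k$, this equals $\|y-f_k\|^2+2\ip{y-m}{f_k}$. It is therefore a $C_p$ type criterion in which $y-m$ stands for the noise. Its error is
\begin{equation}
\label{eq:error}
(L_i-L_j)-(\eR_i-\eR_j)=2\ip{m-\mu}{f_i-f_j}.
\end{equation}
So $m$ need not be more accurate than the candidates. Its error only has to be nearly orthogonal to their differences.

The following observation motivates the construction. Adding noise of variance $\epsilon\sigma^2$ to the data releases an independent validation vector with variance of order $\sigma^2/\epsilon$. It also changes the law of the data in all $n$ directions. Scaling the noisy vector toward a center $g$ restores the variance exactly and moves the mean by only about $\epsilon\|g-\mu\|$. No estimator can notice this when $\epsilon\ll\sigma/\|g-\mu\|$. The cost of validation is then proportional to $\|g-\mu\|$ and not to its square.

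\subsection{Definitions for theorems and lemmas}

We fix $0<\eta\le1/4$ and define
\[
\alpha=\eta/8,\quad \delta=\alpha^2,\quad T=\lceil1/\delta\rceil,\quad q=\frac1{1+\delta},\quad \epsilon_l=2^{-l}.
\]
For $D\ge1$, let $l(D)$ be the least positive integer $l$ with $48\sqrt l\,2^{-l}D\le\delta$.

We draw $\omega\sim N(0,I_n)$ and put $w=y+\sigma\omega$ and $u_0=y-\sigma\omega$. These vectors are independent, each with law $N(\mu,2\sigma^2I_n)$. A \emph{pilot} is any estimator $g=g(w)$ for which
\begin{equation}
H=1+\E\|g(w)-\mu\|^2/\sigma^2
\end{equation}
is finite. The value of $H$ is not used in the construction. In regression we use the penalized least squares pilot
\begin{equation}
\label{eq:pilot}
g=P_{\widetilde S}w,\qquad \widetilde S=\arg\min_S\left\{\|w-P_Sw\|^2+32\sigma^2\Lambda|S|\right\}.
\end{equation}

Put $\overline D=2\|g-w\|/\sigma+6\sqrt n$ and $N=l(\overline D)$. With $\epsilon=\epsilon_N$ and fresh independent $\omega_s\sim N(0,I_n)$, we generate
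\begin{equation}
\label{eq:chain}
u_{s+\epsilon}=g+e^{-\epsilon}(u_s-g)+\sigma\sqrt{2(1-e^{-2\epsilon})}\,\omega_s,\qquad s=0,\epsilon,2\epsilon,\ldots
\end{equation}
This is an Ornstein--Uhlenbeck chain, so a relation of the same form holds over every multiple of $\epsilon_N$. For $1\le l\le N$ we define
\begin{equation}
v_l=g+\frac{u_0-g-e^{-\epsilon_l}(u_{\epsilon_l}-g)}{1-e^{-2\epsilon_l}},\qquad
\tau_l^2=\frac{2\sigma^2}{1-e^{-2\epsilon_l}} .
\end{equation}

A \emph{statistic} is a measurable function $F$ of $(w,(u_s)_{s\ge0})$. We write $F^{[l]}$ for the same function evaluated at $(w,(u_{s+\epsilon_l})_{s\ge0})$. The candidate $f_k$ is regarded as the statistic $f_k((w+u_0)/2)$.

\subsection{Definition of the reference estimate}

Let $F=(F_{ij})_{0\le i,j\le K}$ be an array of $\R^n$-valued statistics, and put $\pi_k=1/\{(k+1)(k+2)\}$. We set $A_0=g$. For $l=1,\ldots,N$, the statistic $A_l$ is a weighted average of the following points.
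\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
point & $A_{l-1}^{[l]}$ & $g$ & $F_{ij}^{[l]}$\\\hline
prior weight & $1-\epsilon_l^2$ & $\epsilon_l^2/2$ & $\epsilon_l^2\pi_i\pi_j/2$\\\hline
\end{tabular}
\end{center}
The weight of a point $x$ is proportional to its prior weight times $\exp\{-\|v_l-x\|^2/(4\tau_l^2)\}$. We write $A[F]=A_N$ and define
\begin{equation}
\label{eq:rounds}
m_0=A\big[(f_j)_{ij}\big],\qquad m_{t+1}=A\big[(m_t-\alpha(f_i-f_j))_{ij}\big].
\end{equation}
The reference estimate is
\begin{equation}
m=\frac1Z\sum_{t=0}^{T-1}q^tm_t,\qquad Z=\sum_{t=0}^{T-1}q^t .
\end{equation}

\subsection{Main results}

Expectations include the auxiliary noise. In the first theorem, $I$ and $J$ may depend on the data, on the auxiliary noise and on $\mu$. It is thus a uniform statement about the whole loss curve.

\begin{theorem}
\label{th:main}
For any candidates, any pilot, any $\mu$ and any random indices $I,J\in\{0,\ldots,K\}$,
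\begin{multline}
\label{eq:main}
\E\left|(\eR_I-\eR_J)-(L_I-L_J)\right|\le\eta\,\E(L_I+L_J)\\
+\frac{C\sigma^2}{\eta^3}\sqrt{H\log\frac{2H}{\eta}}\;\log\frac{2H(1+\E I+\E J)}{\eta}.
\end{multline}
In particular, the minimizer $\ek$ of $\eR_k$ satisfies
\begin{equation}
\label{eq:select}
\E L_{\ek}\le(1+3\eta)\,\E\min_kL_k+\frac{C\sigma^2}{\eta^3}\sqrt{H\log\frac{2H}{\eta}}\;\log\frac{2H(K+1)}{\eta}.
\end{equation}
\end{theorem}

\begin{theorem}
\label{th:subset}
Let $f_k$, $0\le k\le{\rm rank}\,X$, be best subset selection, let the pilot be (\ref{eq:pilot}), and let $\ek$ minimize $\eR_k$. For every $X$ and every $\mu$,
\begin{equation}
\E L_{\ek}\le(1+8\eta)\,\E\min_kL_k+\frac{C\sigma^2}{\eta^7}\,\Lambda^2\log^3\frac{2\Lambda}{\eta}.
\end{equation}
\end{theorem}

\begin{theorem}
\label{th:path}
Let the candidates have sizes $d_0\le\cdots\le d_K$, with at most $M$ candidates of each size. Let the pilot be (\ref{eq:pilot}), let $0<\lambda\le\Lambda$, and let $\ek$ minimize $\eR_k+\lambda\sigma^2d_k$. For every $X$ and every $\mu$,
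\begin{multline}
\E\left[L_{\ek}+\lambda\sigma^2d_{\ek}\right]\le(1+8\eta)\,\E\min_k\left[L_k+\lambda\sigma^2d_k\right]\\
+\frac{C\sigma^2}{\eta^7}\,\frac{\Lambda}{\lambda}\log^3\frac{2M\Lambda}{\lambda\eta}.
\end{multline}
\end{theorem}

\begin{theorem}
\label{th:lower}
For each $B\ge1$ there is $c>0$ with the following property. For all large $n$ there are candidates $f_0,\ldots,f_K$, each a least squares fit on one selected column of $I_n$, such that every estimator $\widehat\mu$, randomized or not, satisfies
\[
\E\|\widehat\mu-\mu\|^2\ge B\min_k\E L_k+c\,\sigma^2\sqrt H\log K
\]
at some $\mu$. Here $H$ is computed for the pilot $g=0$, $H\sim2\log n$, and $\log K$ is of order $\sqrt H$.
\end{theorem}

Several comments are in order.

\begin{itemize}
\item The benchmark $\E\min_kL_k$ belongs to an oracle that sees both $\mu$ and $y$. It is at most the best risk $\min_k\E L_k$. Take $\eta=1/\{4\log(e\Lambda)\}$ in Theorem~\ref{th:subset} and let $p\to\infty$. Then $\E L_{\ek}/\E\min_kL_k\to1$ along every sequence of designs and means for which the benchmark is of larger order than $\sigma^2(\log p)^2(\log\log p)^{10}$.

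\item Theorem~\ref{th:path} addresses the conflict between sparsity and accuracy that motivated \cite{H16}. The user sets a price $\lambda\sigma^2$ per variable, which may be small, and the criterion nearly attains the best total cost. Since $M$ enters only through its logarithm, the method and the amount of scaling can be selected together with the size.

\item Randomization is not essential. We may replace $m$ by its average over the auxiliary noise, which is a function of $y$ alone. Then (\ref{eq:main}) holds for indices that depend on $(y,\mu)$, and (\ref{eq:select}) and Theorems~\ref{th:subset} and \ref{th:path} are unchanged.

\item Every statistic in (\ref{eq:rounds}) that is needed for $m$ is evaluated at a grid point in $[0,T)$. The candidates are therefore run on at most $T2^N\le C\eta^{-4}\overline D\log^{1/2}(2\overline D/\eta)$ data vectors. If intermediate values are stored, at most $T^2N2^N$ weighted averages are computed. The pilot is computed once.

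\item Theorem~\ref{th:lower} shows that $\sqrt H$ in (\ref{eq:select}) cannot be replaced by a smaller power of $H$, whatever the leading constant. In particular, the remainder $\sigma^2\log K$ that is available for fixed vectors does not extend to data-dependent candidates. The theorem does not show that the remainders are optimal for bounded $K$, or in Theorems~\ref{th:subset} and \ref{th:path}.
\end{itemize}

\section{Examples}

\subsection{Case of a sparse target}

Suppose that $\mu$ has $k^*$ true components and that best subset selection with the correct size has risk $(1+o(1))\sigma^2k^*$, as least squares on the true components does. By Theorem~\ref{th:subset}, the selected model has risk at most $(1+8\eta+o(1))\sigma^2k^*$ whenever $k^*$ is of larger order than $\Lambda^2\log^3(2\Lambda)$. No further margin in the signal strength and no eigenvalue condition is needed to pay for not knowing $k^*$. The general guarantee of a complexity penalty in this situation is of order $\sigma^2k^*\log(ep/k^*)$.

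\subsection{Application to denoising and segmentation}

If $X$ is an orthonormal wavelet basis, the pilot (\ref{eq:pilot}) is hard-thresholding of $w$ at the level $\sigma\sqrt{32\Lambda}$. Theorem~\ref{th:subset} then selects the number of coefficients for hard-thresholding of $y$.

For a strongly correlated design, let $X_{ij}=1$ for $i\ge j$ and $X_{ij}=0$ otherwise. Best subset selection is now the least squares fit by a step function with $k$ jumps, a nonzero initial level being counted as a jump. The candidates and the pilot can be computed by dynamic programming. Theorem~\ref{th:subset} selects the number of jumps for every signal, whether or not it is a step function.

In both cases $X$ has rank $n$, so $\|g-w\|^2\le32\sigma^2\Lambda n$. The randomized criterion is therefore computed with a number of operations that is polynomial in $n$ and $1/\eta$.

\section{Conclusions and future works}

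We constructed a criterion that follows the loss curve of arbitrary estimators, with a remainder of roughly the square root of a pilot's risk. It chooses the size of hard-thresholding and of best subset selection almost as well as an oracle, for every design. It also provides model selection for scaled LARS without orthogonality. A sparse estimator therefore need not be made continuous in order to be tuned well.

The proofs use Gaussian noise with a known variance, and the effect of estimating the variance remains to be studied. The constants and the powers of $\eta$ were not optimized, and we have not examined the criterion numerically. The smallest possible remainder in Theorem~\ref{th:subset} is also open.

\appendix

\section{Lemmas}

In both appendices we rescale so that $\sigma=1$. We write $\E_w$ for expectation given $w$ and put $D=\max\{1,\|g-\mu\|\}$, so that $\E D^2\le H$. The first lemma is known \cite{LB,DT}, and we include its short proof.

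\begin{lemma}
\label{lem:ew}
Let $v\sim N(\mu,\tau^2I_n)$. Let $x_i$ be finitely many fixed vectors, and let $\varpi_i>0$ with $\sum_i\varpi_i\le1$. Put $\widehat x=\sum_i\theta_ix_i$, where $\sum_i\theta_i=1$ and $\theta_i\propto\varpi_i\exp\{-\|v-x_i\|^2/(4\tau^2)\}$. Then
\[
\E\|\widehat x-\mu\|^2\le\min_i\left\{\|x_i-\mu\|^2+4\tau^2\log(1/\varpi_i)\right\}.
\]
\end{lemma}

\begin{proof}
The divergence of $\widehat x$ is $\sum_i\theta_i\|x_i-\widehat x\|^2/(2\tau^2)$. Stein's formula gives
\[
\E\|\widehat x-\mu\|^2=\E\sum_i\theta_i\|v-x_i\|^2-n\tau^2 .
\]
The vector $\theta$ minimizes $\sum_i\theta_i\|v-x_i\|^2+4\tau^2\sum_i\theta_i\log(\theta_i/\varpi_i)$ over probability vectors, and the second sum is nonnegative. We compare $\theta$ with a point mass and take expectations.
\end{proof}

\begin{lemma}
\label{lem:chain}
Given $w$, the following hold for $1\le l\le N$.
\begin{enumerate}
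\item[(i)] The vector $v_l$ has law $N(\mu,\tau_l^2I_n)$ and is independent of $(u_s)_{s\ge\epsilon_l}$. Moreover $\tau_l^2\le2^{l+1}$.
\item[(ii)] Let $x\ge1$ and $a=\epsilon_lDx\le1$. If $G$ is a statistic with $0\le G\le b$, where $b$ may depend on $w$, then
\[
\E_wG^{[l]}\le e^{2a}\,\E_wG+be^{-x^2/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho=e^{-\epsilon_l}$. Given $w$, the vectors $u_0-g$ and $u_{\epsilon_l}-g$ are jointly normal. Their means are $\mu-g$ and $\rho(\mu-g)$, their covariances are both $2I_n$, and their cross-covariance is $2\rho I_n$. Hence $u_0-g-\rho(u_{\epsilon_l}-g)$ has mean $(1-\rho^2)(\mu-g)$ and covariance $2(1-\rho^2)I_n$. It is independent of $u_{\epsilon_l}$ and the later innovations. Since $1-\rho^2\ge\epsilon_l$, we obtain (i).

The chain is homogeneous given $w$. Thus $\E_wG=\E_w\overline G(u_0)$ and $\E_wG^{[l]}=\E_w\overline G(u_{\epsilon_l})$ for one function $\overline G$ with values in $[0,b]$. Consider the log density ratio of the law of $u_{\epsilon_l}$ to that of $u_0$. Under the former law it is $\vartheta^2/2+\vartheta\zeta$, where $\zeta\sim N(0,1)$ and
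\[
\vartheta=(1-\rho)\|g-\mu\|/\sqrt2\le\epsilon_lD .
\]
On $\{\zeta\le x\}$ it is at most $2a$. The complement has probability at most $e^{-x^2/2}$. This proves (ii).
\end{proof}

\begin{lemma}
\label{lem:average}
Let $F$ be an array of statistics and let $I,J$ be random indices. Put $W=1+\E_w(I+J)$ and
\begin{equation}
\label{eq:r}
r=\frac{C_1D}{\delta}\,\log^{1/2}\frac{2D}{\delta}\,\log\frac{2DW}{\delta},
\end{equation}
where $C_1$ is a sufficiently large absolute constant.
\begin{enumerate}
\item[(i)] We always have $\E_w\|A[F]-\mu\|^2\le D^2+CN2^N$. If $N<l(D)$, the right side is at most $D^2+r$.
\item[(ii)] If $N\ge l(D)$, then
\[
\E_w\|A[F]-\mu\|^2\le(1+\delta)\,\E_w\|F_{IJ}-\mu\|^2+r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $l_0=l(D)$. Its minimality gives $2^{l_0-1}<48\sqrt{l_0}\,D/\delta$, and so
\begin{equation}
\label{eq:l0}
l_0\le C\log(2D/\delta),\qquad 2^{l_0}\le C(D/\delta)\log^{1/2}(2D/\delta).
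\end{equation}
Let $R_l=\E_w\|A_l-\mu\|^2$. The points that are averaged in $A_l$ depend only on $w$ and $(u_s)_{s\ge\epsilon_l}$. By Lemma~\ref{lem:chain}(i), we may condition on them and apply Lemma~\ref{lem:ew}. Using $4\tau_l^2\le8/\epsilon_l$ and $-\log(1-\epsilon_l^2)\le2\epsilon_l^2$, we obtain $R_l\le\E_wG_l^{[l]}$, where $G_l$ is the smallest of
\begin{gather*}
\|A_{l-1}-\mu\|^2+16\epsilon_l,\qquad D^2+Cl2^l,\\
\min_{i,j}\left[\|F_{ij}-\mu\|^2+C2^l\{l+\log(1+i+j)\}\right].
\end{gather*}
The second quantity at $l=N$, together with (\ref{eq:l0}), proves (i).

For $l_0\le l\le N$, we apply Lemma~\ref{lem:chain}(ii) to $G_l$ with $x=3\sqrt l$. Here $a_l=3\sqrt l\,2^{-l}D\le\delta/16$ and $b=D^2+Cl2^l\le C4^l$. Thus $be^{-x^2/2}\le C\epsilon_l$. We use the third quantity at $l=l_0$, with Jensen's inequality, and the first at the later levels. This gives
\begin{align*}
R_{l_0}&\le e^{2a_{l_0}}\left\{\E_w\|F_{IJ}-\mu\|^2+C2^{l_0}(l_0+\log W)\right\}+C\epsilon_{l_0},\\
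R_l&\le e^{2a_l}R_{l-1}+C\epsilon_l\qquad(l_0<l\le N).
\end{align*}
Since $\sum_{l\ge l_0}\sqrt l\,2^{-l}\le4\sqrt{l_0}\,2^{-l_0}$, we have $2\sum_{l\ge l_0}a_l\le\delta/2$. The product of all the factors is therefore at most $e^{\delta/2}\le1+\delta$. The terms $C\epsilon_l$ have a bounded sum, and (\ref{eq:l0}) completes the proof.
\end{proof}

The bound on the pilot in the next lemma is a standard one for complexity penalties; see \cite{BM}.

\begin{lemma}
\label{lem:pilot}
Let $Q_S$ be the projection onto $V_S+\R\mu$, and let $z\sim N(0,I_n)$. Then $V=\max_S(\|Q_Sz\|^2-8\Lambda|S|)$ is nonnegative and $\E V\le3$. For the pilot (\ref{eq:pilot}), every $S$ and every $x\in V_S$ satisfy
\begin{equation}
\label{eq:H}
H\le25+2\|x-\mu\|^2+64\Lambda|S| .
\end{equation}
\end{lemma}

\begin{proof}
The empty set shows that $V\ge0$. Since $\E e^{\chi^2_d/4}=2^{d/2}$,
\[
\E e^{V/4}\le\sum_{k\ge0}p^k2^{(k+1)/2}(ep)^{-2k}\le2 .
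\]
Hence $\E V\le3$. Now write $w=\mu+\sqrt2z$. The definition of $g$ gives
\begin{multline*}
\|g-\mu\|^2+32\Lambda|\widetilde S|\le\|x-\mu\|^2+32\Lambda|S|\\
+2\sqrt2\ip z{g-\mu}-2\sqrt2\ip z{x-\mu}.
\end{multline*}
The last term has mean zero, and
\[
2\sqrt2\ip z{g-\mu}\le\tfrac12\|g-\mu\|^2+4\|Q_{\widetilde S}z\|^2
\le\tfrac12\|g-\mu\|^2+32\Lambda|\widetilde S|+4V .
\]
Taking expectations proves (\ref{eq:H}).
\end{proof}

The next lemma says that a large best subset cannot have a very small loss.

\begin{lemma}
\label{lem:size}
For best subset selection and any random index $J$,
\[
\E J\le34\Lambda\,\E L_J+9 .
\]
\end{lemma}

\begin{proof}
Write $y=\mu+z$. The vector $f_k(y)$ is a subgradient of the convex function $\max_S\|P_Sy\|^2/2$, where $S$ ranges over sets of $k$ independent columns. Hence $f_k$ is monotone, and $z\mapsto z+f_k(\mu+z)-\mu$ is injective. On each of the finitely many sets where $S_k$ is constant, this map is affine with determinant $2^k$. The images of these sets are disjoint, so their standard normal probabilities sum to at most one. A change of variables on each set gives
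\[
\E\left[2^k\exp\left(-\ip z{f_k-\mu}-L_k/2\right)\right]\le1 .
\]
Put $U=\max_k(k/2-\ip z{f_k-\mu}-L_k/2)$. Then $\E e^U\le\sum_{k\ge0}(\sqrt e/2)^k\le6$, so $\E U\le2$. With $V$ as in Lemma~\ref{lem:pilot},
\[
\ip z{f_k-\mu}\le8\Lambda L_k+\frac{\|Q_{S_k}z\|^2}{32\Lambda}\le8\Lambda L_k+\frac k4+\frac V{32}.
\]
Thus $k\le34\Lambda L_k+4U+V/8$ for all $k$ simultaneously. We set $k=J$ and take expectations.
\end{proof}

\begin{lemma}
\label{lem:absorb}
Let $\kappa,M\ge1$ and $\Gamma\ge0$, and put $Y=\kappa(\Gamma+1)$. For every $C_2$ there is $C_3$, depending only on $C_2$, such that
\[
C_2\eta^{-3}\sqrt Y\log^{3/2}(2MY/\eta)\le\eta\Gamma+C_3\eta^{-7}\kappa\log^3(2M\kappa/\eta).
\]
\end{lemma}

\begin{proof}
Write $Y=b\kappa^2\eta^{-8}$ and $\gamma=\log(2M\kappa/\eta)$. The left side is at most
\[
\kappa\eta^{-7}C_2\sqrt b\,(\log_+b+9\gamma)^{3/2}\le\kappa\eta^{-7}(b+C'\gamma^3),
\]
where $C'$ depends only on $C_2$. Finally, $\kappa\eta^{-7}b=\eta(\Gamma+1)$.
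\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\Delta=f_I-f_J$. Exchanging $I$ and $J$ on an event changes neither side of (\ref{eq:main}). We may therefore assume that $\ip{m-\mu}\Delta\ge0$. By (\ref{eq:error}), it suffices to bound $2\E\ip{m-\mu}\Delta$.

We first condition on $w$. Let $\Gamma_w=\E_w(L_I+L_J)$, so that $\E_w\|\Delta\|^2\le2\Gamma_w$. Let $\rho_t=\E_w\|m_t-\mu\|^2$, which is finite by Lemma~\ref{lem:average}(i), and let $r$ be as in (\ref{eq:r}).

Suppose that $N\ge l(D)$. Applying Lemma~\ref{lem:average}(ii) to (\ref{eq:rounds}) gives $\rho_0\le2\Gamma_w+r$ and
\begin{align*}
q\rho_{t+1}&\le\E_w\|m_t-\alpha\Delta-\mu\|^2+r\\
&\le\rho_t-2\alpha\E_w\ip{m_t-\mu}\Delta+2\alpha^2\Gamma_w+r .
\end{align*}
We multiply by $q^t$ and sum over $0\le t<T$. The terms $q^t\rho_t$ telescope, and we obtain
\[
2\alpha Z\,\E_w\ip{m-\mu}\Delta\le\rho_0+Z(2\alpha^2\Gamma_w+r).
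\]
Since $q^t\ge1/e$ for $t<T$, we have $Z\ge1/(e\alpha^2)$. Therefore
\begin{equation}
\label{eq:good}
2\E_w\ip{m-\mu}\Delta\le e\alpha(2\Gamma_w+r)+2\alpha\Gamma_w+\frac r\alpha\le\eta\Gamma_w+\frac{2r}\alpha .
\end{equation}

Suppose next that $N<l(D)$. Lemma~\ref{lem:average}(i) and convexity give $\E_w\|m-\mu\|^2\le D^2+r$, and so
\begin{equation}
\label{eq:bad}
2\E_w\ip{m-\mu}\Delta\le2\alpha\Gamma_w+(D^2+r)/\alpha .
\end{equation}
In this case $D>\overline D$. Hence $D\le\|g-w\|+\|w-\mu\|<D/2+\|w-\mu\|$, which implies $2\|w-\mu\|>D>6\sqrt n$. Since $\|w-\mu\|^2$ has the law of $2\chi_n^2$,
\[
\E\left[D^2;\,N<l(D)\right]\le8\,\E\left[\chi_n^2;\,\chi_n^2>9n/2\right]\le C .
\]
Together with (\ref{eq:good}) and (\ref{eq:bad}), this yields
\begin{equation}
\label{eq:uncond}
2\E\ip{m-\mu}\Delta\le\eta\,\E(L_I+L_J)+(2\E r+C)/\alpha .
\end{equation}

It remains to bound $\E r$. H\"older's inequality gives
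\[
\E r\le\frac{C_1\sqrt H}{\delta}\left(\E\log^2\frac{2D}\delta\right)^{1/4}\left(\E\log^4\frac{2DW}\delta\right)^{1/4}.
\]
For $j=2,4$, the function $\log^j$ is concave on $[e^3,\infty)$. Applying Jensen's inequality to $e^3\sqrt Y$ shows that $\E\log^j(2Y)\le C\log^j(2\E\sqrt Y)$ for every random $Y\ge1$. Also $(\E\sqrt{DW})^2\le\sqrt H(1+\E I+\E J)$. Since $\delta=\eta^2/64$, (\ref{eq:uncond}) now gives (\ref{eq:main}).

For (\ref{eq:select}), take $I=\ek$ and let $J$ minimize $L_k$. Then $\eR_I\le\eR_J$, so $\E(L_I-L_J)$ is bounded by the right side of (\ref{eq:main}). We rearrange and use $(1+\eta)/(1-\eta)\le1+3\eta$.

Finally, $m$ is square integrable by Lemma~\ref{lem:average}(i), because $N2^N$ is at most a multiple of $\overline D^2$ for fixed $\eta$. The right side of (\ref{eq:error}) is affine in $m$. Jensen's inequality given $y$ therefore proves the claim about the nonrandomized criterion.
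\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:subset}]
Take $I=\ek$, let $J$ minimize $L_k$, and put $\Gamma=\E(L_I+L_J)$. Lemma~\ref{lem:size} gives $\E I+\E J\le34\Lambda\Gamma+18$. Since (\ref{eq:H}) holds for all $S$ and $x\in V_S$, we have $H\le25+2L_J+64\Lambda J$ for every realization. Thus both $H$ and $1+\E I+\E J$ are at most $C\Lambda^2(\Gamma+1)$. Theorem~\ref{th:main} and Lemma~\ref{lem:absorb}, with $\kappa=\Lambda^2$ and $M=1$, give
\[
\E L_I-\E L_J\le2\eta\Gamma+C\eta^{-7}\Lambda^2\log^3(2\Lambda/\eta).
\]
The result follows from $(1+2\eta)/(1-2\eta)\le1+8\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:path}]
Put $L_k'=L_k+\lambda d_k$ and $\kappa=\Lambda/\lambda\ge1$. Take $I=\ek$, let $J$ minimize $L_k'$, and put $\Gamma=\E(L_I'+L_J')$. The definition of $\ek$ implies
\[
L_I'-L_J'\le(L_I-L_J)-(\eR_I-\eR_J).
\]
By (\ref{eq:H}), $H\le25+2\E L_J+64\Lambda\E d_J\le25+64\kappa\Gamma$. The ordering of the candidates gives $k\le M(d_k+1)$, so $1+\E I+\E J\le3M\kappa(\Gamma+1)$. Theorem~\ref{th:main} and Lemma~\ref{lem:absorb} yield
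\[
\E L_I'-\E L_J'\le2\eta\Gamma+C\eta^{-7}\kappa\log^3(2M\kappa/\eta).
\]
We rearrange as in the previous proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\tau=\sqrt{2\log n}$ and $a=\tau-b$, where $b>0$ is a constant chosen below. We consider $\mu=ae_j$, where $e_1,\ldots,e_n$ are the coordinate vectors, and write $y=\mu+z$. For $g=0$ we have $H=1+a^2$.

Put $n_1=\lfloor\exp\{(\tau-3b)^2/2\}\rfloor$, and divide the coordinates into $K+1=\lceil n/n_1\rceil$ groups of size at most $n_1$. Then $\log K\sim3b\tau$. Let $f_k=y_ie_i$, where $i$ maximizes $y_i$ in the $k$th group.

Consider the group that contains $j$. If its maximizer is not $j$, then either $z_j\le-b$, or $z_i\ge\tau-2b$ for another member $i$. For large $n$, the probability of this event is at most
\[
e^{-b^2/2}+n_1e^{-(\tau-2b)^2/2}\le2e^{-b^2/2}.
\]
The loss is at most $a^2+\max_iz_i^2$ on this event and equals $z_j^2$ otherwise. Since $\E\max_iz_i^4\le C\tau^4$, the Cauchy--Schwarz inequality gives
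\[
\min_k\E L_k\le1+C\tau^2e^{-b^2/4}.
\]
We choose $b$, depending only on $B$, so that $B\min_k\E L_k\le\tau^2/10$ for large $n$.

Now let $j$ be uniform on $\{1,\ldots,n\}$. The posterior probabilities are $\theta_i\propto e^{ay_i}$, and the Bayes risk is
\[
a^2\Big(1-\E\sum_i\theta_i^2\Big)=a^2(1-\E\theta_j).
\]
We have $\P(y_j\le\tau-b/2)=\P(z_j\le b/2)>1/2$, while $\max_{i\ne j}y_i>\tau-b/2$ with probability tending to one. Hence $\theta_j\le1/2$ with probability at least $1/2$ for large $n$. The Bayes risk is then at least $a^2/4\ge\tau^2/5$. Every estimator therefore has a mean $ae_j$ at which its risk exceeds $B\min_k\E L_k$ by at least $\tau^2/10$. This is at least $c\sqrt H\log K$.
\end{proof}

\end{document}
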